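# Learning Linear Thresholds with a Margin from Label Proportions: Algorithms and Hardness for Every Bag Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from label proportions (LLP), feature-vectors arrive in bags and only the number of positive labels in each bag is revealed. For bags of size at most 3 that are consistent with a linear threshold function (LTF), Saket (NeurIPS 2022) showed how to satisfy a $(1/12)$-fraction of them with an LTF. He asked for algorithms for bag sizes $q\ge4$.

We give an algorithm for every constant $q$. On instances with margin $\gamma$ it satisfies an $\Omega(\gamma^{\lfloor q/2\rfloor-1}/\log(2/\gamma))$-fraction of the bags, in any dimension. The exponent vanishes exactly when $q\le3$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, we prove that it is optimal for $q=4,5$ and within an additive 8 of optimal for every $q$. The best polynomial-time guarantee is therefore $\gamma^{q/2-O(1)}$. With no margin assumption, we also improve Saket's $\Omega(1/q)$ guarantee for weak satisfaction to $\Omega(\sqrt{(\log q)/q})$.

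## 1 Introduction

In *learning from label proportions* (LLP), the learner receives sets of feature-vectors, called *bags*, each with the average of its hidden $\{0,1\}$-labels. A classifier *satisfies* a bag if it reproduces this average. We consider labels that come from a *linear threshold function* (LTF) $\mathsf{pos}(h(\mathbf x))$, where $h$ is affine and $\mathsf{pos}(z)=\mathbb 1_{\{z>0\}}$. The task is to find an LTF that satisfies many bags.

Bags of size 1 are handled by linear programming. Using semi-definite programming (SDP), Saket satisfied a $(2/5)$-fraction of bags of size at most 2 [16] and a $(1/12)$-fraction of bags of size at most 3 [17]. For size $q$ he proved that exceeding $1/q+o(1)$ is NP-hard [17].

These algorithms rely on a property of small bags: if an LTF splits a bag containing both labels, then either it or its negation satisfies the bag. This fails from size 4 onwards, and the main question left in [17] is: *what can be guaranteed for bags of size $q\ge4$?*

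We answer this question in terms of the margin $\gamma$ of the unknown LTF. The answer is $\gamma^{1\pm o(1)}$ for $q=4,5$ and $\gamma^{q/2-O(1)}$ in general.

### 1.1 Previous Related Work

The closest works are [16, 17]. Fish and Reyzin [9] studied the complexity of matching a single label proportion. Guruswami and Saket [12] proved hardness results for LLP learning of ORs and parities. For random bags of Gaussian vectors, Brahmbhatt, Saket and Raghuveer [5] learn LTFs efficiently. Statistical guarantees for random bags appear in [6, 13]. These positive results do not apply to worst-case bags.

For worst-case bags with a Euclidean margin there is an elementary baseline. On the span of one bag, a random direction lies within angle $\Theta(\gamma)$ of the target with probability $\Omega(\gamma^{q-1})$. We know of no better published guarantee for $q\ge4$.

Hardness within polynomial factors is known for *inconsistent* systems of linear equations [1, 8]. Our lower bound requires, in addition, that all bags be satisfiable with a prescribed margin.

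### 1.2 Problem Definition

An instance of LLP-LTF$[q]$ consists of a finite set $\mathcal X\subseteq\mathbb Q^d$ and a list of bags $B\subseteq\mathcal X$ with $|B|\le q$. Each bag has a *count* $j_B\in\{0,\dots,|B|\}$. A classifier satisfies $B$ if it labels exactly $j_B$ of its points 1. A bag is *monochromatic* if $j_B\in\{0,|B|\}$.

The instance has *margin* $\gamma\in(0,1]$ if some LTF $\mathsf{pos}(h^*)$ satisfies all bags and
$$\gamma\le|h^*(\mathbf x)|\le1\qquad\text{for all }\mathbf x\in\mathcal X .$$
Every satisfiable instance has a positive margin, and the notion does not depend on a choice of norm.

The instance has *Euclidean margin* $\gamma$ if $\mathcal X$ lies in the unit ball and some satisfying $h^*(\mathbf x)=\langle\mathbf w,\mathbf x\rangle+\theta$ has $\|\mathbf w\|=1$ and $|h^*|\ge\gamma$ on $\mathcal X$. This implies margin $\gamma/3$: clip $\theta$ to $[-2,2]$ and divide by 3. Our algorithm needs only the first notion, and our lower bound holds even for the second. The value $\gamma$ is part of the input.

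Following [17], a classifier *weakly satisfies* a monochromatic bag by satisfying it, and any other bag by *splitting* it, that is, by using both labels on it. An instance is *weakly satisfiable* if one LTF weakly satisfies all its bags.

### 1.3 Our Results

**Theorem 1.1.** *For every $q\ge2$ there are a constant $c_q>0$ and a randomized polynomial-time algorithm with the following guarantee. On an LLP-LTF$[q]$ instance with margin $\gamma$, it outputs an LTF that satisfies each bag with probability at least*
$$c_q\,\gamma^{\lfloor q/2\rfloor-1}/\log(2/\gamma).$$

**Theorem 1.2.** *Let $q\ge4$, $\varepsilon>0$ and $\alpha(q)=\max\{1,\lfloor q/2\rfloor-9\}$. Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. No randomized algorithm running in time polynomial in the input length and $1/\gamma$ finds, on every LLP-LTF$[q]$ instance with Euclidean margin $\gamma$, an LTF satisfying an expected $\Omega(\gamma^{\alpha(q)-\varepsilon})$-fraction of the bags.*

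*With exponent $1-\varepsilon$, this holds even if the output may be any Boolean function of constantly many LTFs.*

The exponents agree for $q=4,5$. For $q\ge6$ a gap of at most 8 remains. We do not improve the constants for $q\le3$.

Our last result needs no margin. It improves the $\Omega(1/q)$ bound of [17, Theorem 1.3].

**Theorem 1.3.** *There is a randomized polynomial-time algorithm that, on a weakly satisfiable LLP-LTF$[q]$ instance, outputs an LTF weakly satisfying an expected $c\sqrt{(\log q)/q}$-fraction of the bags. Here $c>0$ is an absolute constant.*

### 1.4 Overview of the Algorithm

As in [17], the SDP has a main matrix $\mathbf R$ and auxiliary matrices dominated by it. We take one auxiliary matrix for each labeling of a bag with the right count, and require that they sum to $\mathbf R$, as in disjunctive programming [4]. A solution embeds each bag so that some hyperplane gives the right count, stays at relative distance $\Omega(\gamma)$ from all points, and stays at relative distance $\Omega(1)$ from one point.

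We then apply hyperplane rounding [11] with a random threshold. Imitating the good hyperplane costs up to a factor $\gamma$ for each independent point close to it. The main observation is that once $\lfloor q/2\rfloor$ independent points are close, some labeling with the same count, possibly a different one, is realized with more room. This follows from a subset-sum argument (Sec. 2.1). A determinant potential lets us apply the observation across all distance scales.

### 1.5 Overview of Hardness for LLP-LTF$[q]$

We construct random vectors $\mathbf p_1,\dots,\mathbf p_t$ with two properties. In the YES case, one linear form vanishes on all but exactly one of them. In the NO case, every normalized linear form takes widely spread, conditionally independent values on them. We then build a bag of $2t+O(1)$ points that can essentially be satisfied only when these $t$ values lie near one of finitely many lines. This has probability about $\gamma^{t-1}$.

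To preserve the exponent, the dimension must be an arbitrarily small power of $1/\gamma$. We achieve this with the iterated function of Ambainis [2]. It has degree $2^h$, yet $3^h$ variables must be fixed to make it constant. This gap was used by O'Donnell et al. [15], following the use of composition by Nisan and Wigderson [14]. In our reduction the degree governs the dimension, while $3^h$ governs the error probability.

**Organization of the paper.** Sec. 2 collects tools, and Sec. 3 proves Theorem 1.1. Sec. 4 derives Theorem 1.2 from a reduction proved in Appendix A. Theorem 1.3 is proved in Appendix B.

## 2 Preliminaries

Write $\tilde{\mathbf x}=(\mathbf x,1)$. Logarithms are base 2. Outside Appendix B, implied constants may depend on fixed parameters such as $q$.

**Lemma 2.1** ([17, Lemma 2.4]). *Let $\mathbf R=\mathbf U\mathbf D\mathbf U^{\mathsf T}$ be the spectral decomposition of a psd matrix, and let $\mathbf L=\mathbf D^{1/2}\mathbf U^{\mathsf T}$. If $\mathbf 0\preceq\mathbf Q\preceq\mathbf R$, then $\mathbf Q=\mathbf L^{\mathsf T}\mathbf C$ for some $\mathbf C$ with $\mathbf C^{\mathsf T}\mathbf C\preceq\mathbf R$.*

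**Lemma 2.2** (uniform convergence). *Consider events indexed by $\mathbf z\in\mathbb R^p$. Suppose that membership of each sample point is determined by the signs of at most $b$ affine functions of $\mathbf z$. Then, with probability $0.99$, a sample of $O(p\log(2b)/\eta^2)$ independent points estimates the probabilities of all the events to within $\eta$.*

Counting sign patterns bounds the VC dimension by $O(p\log 2b)$, so this is the Vapnik–Chervonenkis theorem [18, Sec. 8.3].

### 2.1 Sign patterns in a subspace containing the constants

**Lemma 2.3.** *For every $q$ there is a constant $C_0$ with the following property. Let $k\le q$, and let $V\subseteq\mathbb R^k$ be a $\nu$-dimensional subspace containing the all-ones vector. Then $[k]$ can be partitioned into $\nu$ non-empty layers so that every assignment of one sign to each layer is realized by some $\mathbf v\in V$ with $1\le|v_i|\le C_0$ for all $i$.*

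*Proof.* First ignore the upper bound $C_0$ and induct on $\nu$. For $\nu=1$, use a single layer.

For $\nu>1$, let $\mathbf v^0$ span an extreme ray of the pointed cone $V\cap\mathbb R^k_{\ge0}$, and let $Z$ be its zero set. If $\mathbf v\in V$ vanishes on $Z$, then $\mathbf v^0\pm\epsilon\mathbf v$ lie in the cone for small $\epsilon$. Hence $\mathbf v$ is a multiple of $\mathbf v^0$. The restriction of $V$ to $Z$ therefore has dimension $\nu-1$, and it contains the all-ones vector.

Partition $Z$ by induction and add the layer $[k]\setminus Z$. To realize a sign assignment, realize it on $Z$ and then add a large multiple of $\pm\mathbf v^0$.

For a fixed $V$ this uses finitely many vectors, none with a zero entry. Their projections onto all sufficiently close subspaces have the same signs, and the ratios between their entries stay bounded. The $\nu$-dimensional subspaces containing the all-ones vector form a compact set. So, after rescaling, one constant $C_0$ works for all of them. $\square$

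**Lemma 2.4.** *If $\nu$ positive integers have sum $k\le2\nu-1$, then every integer in $[0,k]$ is the sum of a subset of them.*

*Proof.* Sort them as $a_1\le\dots\le a_\nu$. It suffices to show that $a_i\le1+\sum_{l<i}a_l$ for every $i$. If this fails at $i$, then $a_i\ge i+1$. The total is then at least $(i-1)+(i+1)+2(\nu-i)=2\nu$, a contradiction. $\square$

## 3 Algorithm for LLP-LTF$[q]$

### 3.1 SDP Relaxation

Let $\mathcal S_B$ be the set of $\mathbf s\in\{\pm1\}^B$ with exactly $j_B$ positive entries. The variables are psd matrices $\mathbf R$ and $\mathbf R^{B,\mathbf s}$ of order $d+1$, for each bag $B$ and each $\mathbf s\in\mathcal S_B$. The constraints are

$$\gamma^2\le\tilde{\mathbf x}^{\mathsf T}\mathbf R\tilde{\mathbf x}\le1\qquad(\mathbf x\in\mathcal X),\tag{1}$$

$$\sum_{\mathbf s\in\mathcal S_B}\mathbf R^{B,\mathbf s}=\mathbf R\qquad(\text{each bag }B),\tag{2}$$

$$s_{\mathbf x}s_{\mathbf y}\,\tilde{\mathbf y}^{\mathsf T}\mathbf R^{B,\mathbf s}\tilde{\mathbf x}\ \ge\ \gamma\,\tilde{\mathbf x}^{\mathsf T}\mathbf R^{B,\mathbf s}\tilde{\mathbf x}\qquad(\mathbf x,\mathbf y\in B,\ \mathbf s\in\mathcal S_B).\tag{3}$$

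**Feasibility.** Write $h^*(\mathbf x)=\langle\mathbf r,\tilde{\mathbf x}\rangle$ and take $\mathbf R=\mathbf r\mathbf r^{\mathsf T}$. Set $\mathbf R^{B,\mathbf s}=\mathbf R$ for the true sign pattern of $B$, and $\mathbf R^{B,\mathbf s}=\mathbf 0$ otherwise. Constraint (3) holds because $|h^*(\mathbf y)|\ge\gamma\ge\gamma|h^*(\mathbf x)|$.

We treat the SDP as solved exactly. An approximate solution can be corrected by small multiples of the identity so that $\mathbf 0\preceq\mathbf R^{B,\mathbf s}\preceq\mathbf R$. In polynomial time, the remaining errors can be made much smaller than $2^{-q}\gamma^3$, and they then affect only $c_q$.

### 3.2 SDP Algorithm and analysis

> **Algorithm $\mathcal A$.**
> 1. Solve (1)–(3) and write $\mathbf R=\mathbf L^{\mathsf T}\mathbf L$ as in Lemma 2.1.
> 2. Choose $\eta$ uniformly from $\{2^{-l}:0\le l\le\lceil\log(1/\gamma)\rceil\}$.
> 3. Sample independent standard Gaussians $\mathbf g\in\mathbb R^{d+1}$ and $\theta\in\mathbb R$.
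> 4. Output $\mathsf{pos}(\langle\mathbf g,\mathbf L\tilde{\mathbf x}\rangle+\eta\theta)$.

The analysis rests on the following geometric lemma. Put $\beta=2^{-q-1}$ and $\nu=\lfloor q/2\rfloor$.

**Lemma 3.1.** *Let $k\le q$, and let $\mathbf u,\mathbf v_1,\dots,\mathbf v_k$ have norm at most 1. Suppose that the numbers $m_i=|\langle\mathbf u,\mathbf v_i\rangle|$ satisfy $\min_i m_i\ge\beta\gamma$ and $\max_i m_i\ge\beta$. Suppose that exactly $j$ of the $\langle\mathbf u,\mathbf v_i\rangle$ are positive. Then, with probability $\Omega(\gamma^{\nu-1})$, exactly $j$ of the numbers $\langle\mathbf g,\mathbf v_i\rangle+\theta$ are positive.*

*Proof.* By projecting onto the span of the $\mathbf v_i$, we may assume that all vectors lie in $\mathbb R^q$. For a scale $\rho\in[\beta\gamma,\beta]$ define
$$\mathbf b_i=\frac{(\mathbf v_i,1)}{\max(m_i,\rho)},\qquad Z=\{i:m_i\le\rho\},\qquad\Psi(\rho)=\max_{S\subseteq[k]}\mathrm{vol}(S).$$
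Here $\mathrm{vol}(S)$ is the $|S|$-dimensional volume of the parallelepiped spanned by $(\mathbf b_i)_{i\in S}$, with $\mathrm{vol}(\emptyset)=1$.

Let $C_1=2qC_0$ and $\kappa=1/(4C_1)$. Call a scale $\rho<\beta$ *clean* if no $m_i$ lies in $(\kappa\rho,\rho]$. Call it *crowded* if it is clean and some maximizer $S$ has $|S\cap Z|\ge\nu$.

*Step 1: a new solution at each crowded scale.* We claim that for crowded $\rho$ there is a vector $\mathbf z^*$ such that
$$\|\mathbf z^*\|\le2,\qquad|\langle\mathbf z^*,\mathbf b_l\rangle|\ge\kappa\ \text{ for all }l,\qquad\#\{l:\langle\mathbf z^*,\mathbf b_l\rangle>0\}=j.\tag{4}$$

Since $\mathrm{vol}(S)\ge1$, the vectors $(\mathbf b_i)_{i\in S}$ are independent. Let $(\mathbf z_i)_{i\in S}$ be the dual basis in their span. By the maximality of $S$,
$$\|\mathbf z_i\|=\frac{\mathrm{vol}(S\setminus\{i\})}{\mathrm{vol}(S)}\le1,\qquad|\langle\mathbf z_i,\mathbf b_l\rangle|\le\frac{\mathrm{vol}((S\setminus\{i\})\cup\{l\})}{\mathrm{vol}(S)}\le1\quad(l\notin S).$$
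Let $\mathbf z_0=(\mathbf 0,\rho)$. Then $\|\mathbf z_0\|\le1$ and $0<\langle\mathbf z_0,\mathbf b_l\rangle\le1$ for all $l$, with equality for $l\in Z$.

Choose $I\subseteq S\cap Z$ of size $\nu-1$ and an index $i_0\in(S\cap Z)\setminus I$. Let $V$ be the space of vectors $(\langle\mathbf z,\mathbf b_l\rangle)_{l\in Z}$, where $\mathbf z$ ranges over the span of $\mathbf z_0$ and $(\mathbf z_i)_{i\in I}$. Each $\mathbf v\in V$ has the unique preimage
$$\mathbf z=v_{i_0}\mathbf z_0+\sum_{i\in I}(v_i-v_{i_0})\mathbf z_i .$$
So $V$ has dimension $\nu$, and it contains the all-ones vector. Lemma 2.3 partitions $Z$ into $\nu$ layers.

Assign any signs to the layers, take the vector $\mathbf v$ given by that lemma, and let $\mathbf z$ be its preimage. Then $\|\mathbf z\|\le C_1$ and $|\langle\mathbf z,\mathbf b_l\rangle|\le C_1$ for all $l$. Set
$$\mathbf z^*=\pm(\mathbf u,0)+\mathbf z/(2C_1).$$
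Consider the contributions of the two summands to $\langle\mathbf z^*,\mathbf b_l\rangle$.

- If $l\notin Z$, their magnitudes are $1$ and at most $1/2$.
- If $l\in Z$, their magnitudes are at most $\kappa$, since $\rho$ is clean, and at least $2\kappa$.

Thus the first two conditions of (4) hold. The signs follow the layers on $Z$ and follow $\pm\mathbf u$ outside $Z$.

It remains to obtain the count $j$. Since $\rho<\beta\le\max_i m_i$, we have $|Z|\le k-1\le2\nu$.

If $|Z|\le2\nu-1$, use $+\mathbf u$. By Lemma 2.4, the layer signs can be chosen to give as many positives on $Z$ as $\mathbf u$ does.

If $|Z|=2\nu$, exactly one index lies outside $Z$, and the choice of $\pm\mathbf u$ controls its sign. We then have $\nu+1$ freely signed layers of total size $2\nu+1$. Lemma 2.4 again gives the count $j$. This proves (4).

*Step 2: choosing the scale.* If crowded scales exist, let $\rho^*$ be one that is at least half their supremum. Otherwise let $\rho^*=\beta\gamma$, where $\mathbf z^*=(\mathbf u,0)$ satisfies (4).

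The function $\log\Psi$ is continuous and piecewise linear in $\log\rho$. Away from finitely many points, its slope is $-|S\cap Z|$ for a maximizer $S$. The slope is always at least $-q$, and it is at least $-(\nu-1)$ at clean scales above $2\rho^*$. The other scales in $[\rho^*,\beta]$ have total logarithmic length at most $1+q\log(1/\kappa)$. Since $\Psi(\beta)=O(1)$, we get
$$\Psi(\rho^*)=O\big((\beta/\rho^*)^{\nu-1}\big)=O(\gamma^{-(\nu-1)}).$$

*Step 3: the probability.* At scale $\rho^*$, consider the ellipsoid
$$E=\Big\{\mathbf z\in\mathbb R^{q+1}:\|\mathbf z\|^2+\sum_l\langle\mathbf z,\mathbf b_l\rangle^2\le1\Big\}.$$
The Cauchy–Binet formula gives
$$\det\Big(\mathbf I+\sum_l\mathbf b_l\mathbf b_l^{\mathsf T}\Big)=\sum_S\mathrm{vol}(S)^2\le2^q\,\Psi(\rho^*)^2.$$
So $E$ has volume $\Omega(\gamma^{\nu-1})$. By (4), every point of $\mathbf z^*+(\kappa/2)E$ gives the count $j$. This set lies in the ball of radius 3, where the density of $(\mathbf g,\theta)$ is $\Omega(1)$. $\square$

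**Proof of Theorem 1.1.** Fix a bag $B=\{\mathbf x_1,\dots,\mathbf x_k\}$, numbered so that $A=\|\mathbf L\tilde{\mathbf x}_1\|$ is the largest of the norms $\|\mathbf L\tilde{\mathbf x}_i\|$. By (1), $A\in[\gamma,1]$. By (2), some $\mathbf Q=\mathbf R^{B,\mathbf s}$ satisfies $\tilde{\mathbf x}_1^{\mathsf T}\mathbf Q\tilde{\mathbf x}_1\ge2^{-q}A^2$, and also $\mathbf Q\preceq\mathbf R$.

Take $\mathbf C$ from Lemma 2.1 and put $\mathbf u=s_1\mathbf C\tilde{\mathbf x}_1/A$. Then $\|\mathbf u\|\le1$, and (3) gives
$$s_i\langle\mathbf u,\mathbf L\tilde{\mathbf x}_i\rangle=s_1s_i\,\tilde{\mathbf x}_i^{\mathsf T}\mathbf Q\tilde{\mathbf x}_1/A\ge2^{-q}\gamma A .$$
For $i=1$ the left side is at least $2^{-q}A$.

With probability $\Omega(1/\log(2/\gamma))$ we have $A\le\eta\le2A$. In that case Lemma 3.1 applies with $\mathbf v_i=\mathbf L\tilde{\mathbf x}_i/\eta$ and $j=j_B$. $\square$

## 4 Hardness Result

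Call a random vector *$\delta$-spread* if its coordinates are independent and each lies in any given unit interval with probability at most $\delta$. The following theorem is proved in Appendix A.

**Theorem 4.1.** *Fix integers $t\ge2$ and $K\ge1$. A randomized polynomial-time reduction maps a 3SAT formula to an integer $N$ and a polynomial-time sampler of tuples $(\mathbf p_1,\dots,\mathbf p_t)$ of vectors in $\mathbb Z^N$. The integer $N$ is polynomially bounded and may be assumed larger than any given constant. With $Z=N^K$, all sampled vectors have norm $O(N^{3/2}Z)$, and the following hold.*

YES Case. *If the formula is satisfiable, there is $\mathbf w\in\{0,1\}^N$ with $w_1=1$ such that, in every sampled tuple, one of the values $\langle\mathbf w,\mathbf p_r\rangle$ is at least $Z$ and the others are 0.*

NO Case. *Otherwise, with probability $0.99$ over the reduction, the following holds for every $\mathbf w\in\mathbb R^N$ with $w_1=1$. Apart from a component of weight at most $Z^{-t}$, the law of $(\langle\mathbf w,\mathbf p_r\rangle)_{r\in[t]}$ is a mixture of $(2N/Z)$-spread laws.*

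For large bags we also need a planar configuration.

**Lemma 4.2.** *For every $s\ge13$ there are distinct points $P_1,\dots,P_s\in\mathbb R^2$, no five of them collinear, and an integer $s\times(s-10)$ matrix $\mathbf M$ of full column rank with the following properties. Each column has exactly two positive entries. For every $\mathbf y$ and every polynomial $Q$ of degree at most 2,*
$$\sum_iQ(P_i)(\mathbf M\mathbf y)_i=0.\tag{5}$$

*Proof.* First let $s=2n$. Take the points $A_x=(x,x^2)$ for integers $0\le x\le n$ and $B_x=(x,x^2+6)$ for integers $1\le x\le n-1$. A line meets each of the two parabolas at most twice. The columns are the formal combinations
$$-A_a+5B_{a+2}-5B_{a+3}+A_{a+5}\qquad(0\le a\le n-5),$$
$$-5A_a+7B_{a+1}-7B_{a+6}+5A_{a+7}\qquad(0\le a\le n-7).$$
There are $2n-10$ of them. Each quadruple of points is collinear because $2\cdot3=1\cdot6=6$. Its coefficients annihilate $1$, $x$ and $x^2$, which gives (5).

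Encode a vector by the generating polynomials of its $A$-entries and its $B$-entries. The columns are then monomial multiples of $(X^5-1,\ 5X^2-5X^3)$ and $(5X^7-5,\ 7X-7X^6)$. The determinant of these two pairs has leading term $-7X^{11}$. Hence the columns are independent.

For $s=2n-1$, delete $B_{n-1}$ and the only column that uses it. $\square$

**Proof of Theorem 1.2.** Assume $\varepsilon<1$. Write $\alpha=\alpha(q)$, and apply Theorem 4.1 with $t=\alpha+1$ and $K\ge4t/\varepsilon$. We use one of two *templates*. Each consists of affine forms $\ell_i$ in $\mathbf y\in\mathbb R^t$ and a count.

- **Template I**, for $q\le21$, where $t=2$. The four forms are $1-y_r$ and $-1-y_r$ for $r=1,2$. The count is 1.
- **Template II**, for $q\ge22$. Let $s=\lfloor q/2\rfloor+2$, so that $t=s-10$. The forms are $(\mathbf M\mathbf y)_i-1$ for $i\in[s]$, followed by $s-4$ copies of the constant 1. The count is $s-2$, and there are $2s-4\le q$ forms.

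Let $W=Z^t$. To sample a bag, draw $(\mathbf p_1,\dots,\mathbf p_t)$ and an independent uniform $\zeta\in[W]$. The points are
$$\mathbf x_i=4W\,\ell_i(\mathbf p_1,\dots,\mathbf p_t)+(\zeta+i)\,\mathbf e_1,$$
where the constant term of $\ell_i$ multiplies the first coordinate vector $\mathbf e_1$. The points are distinct, because their first coordinates differ modulo $4W$.

*YES case.* Suppose that one coordinate of $\mathbf y$ is an integer at least 2 and the others are zero. In both templates, every $\ell_i(\mathbf y)$ is then a non-zero integer, and the number of positive values equals the count. Since $\zeta+i\le2W$, the LTF $\mathsf{pos}(\langle\mathbf w,\cdot\rangle)$ satisfies every bag, with $|\langle\mathbf w,\mathbf x_i\rangle|\ge2W$.

Also $\|\mathbf w\|\le\sqrt N$ and $\|\mathbf x_i\|=O(WN^{3/2}Z)$. After scaling into the unit ball, the Euclidean margin is at least $\gamma:=N^{-(K+3)}$.

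*NO case.* Fix an LTF $\mathsf{pos}(\langle\mathbf w,\cdot\rangle+\theta)$ and put $y_r=\langle\mathbf w,\mathbf p_r\rangle$. When $w_1\ne0$, Theorem 4.1 applies to $\mathbf y/w_1$. We show that a random bag is satisfied with probability $O((N/Z)^\alpha)$.

In Template I, a count of 1 requires separating the two points with the same $r$, for some $r$. These points differ by a multiple of $\mathbf e_1$. Separating them therefore requires $w_1\ne0$ and
$$\Big|\frac{y_r}{w_1}-\frac{\theta}{4Ww_1}\Big|\le\frac32 .$$
This has probability $O(N/Z)$.

In Template II, call the last $s-4$ points *central*. Splitting them requires that $w_1\ne0$ and that $\zeta$ lie in a fixed interval of length $q$. This has probability $O(1/W)$.

Suppose that the central points are not split and the bag is satisfied. Whichever label they receive, $s-2$ of the other points receive the opposite label. The affine function's value at $\mathbf x_i$, minus its value at a central point, equals $4W(\mathbf M\mathbf y)_i$ up to an error of $9W|w_1|$. So for one of the two vectors $\mathbf v=\pm\mathbf M\mathbf y$,
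$$v_i<3|w_1|\qquad\text{for all }i\in[s]\text{ other than two indices }i_1,i_2.$$

Let $\phi$ be an affine function whose zero set is the line through $P_{i_1}$ and $P_{i_2}$. As in the classical argument for neighborly polytopes [10], apply (5) to $\phi^2$:
$$\sum_i\phi(P_i)^2v_i=0 .$$
If $w_1=0$ this is impossible, since some $P_i$ lies off the line. Otherwise it forces $|v_i|=O(|w_1|)$ for every $P_i$ off the line.

The map $\mathbf y\mapsto((\mathbf M\mathbf y)_i)_{i:\,\phi(P_i)\ne0}$ has a kernel of dimension at most 1. Indeed, $\mathbf M$ is injective, and the vectors supported on at most four collinear points that annihilate quadratics form a space of dimension at most 1. Hence $\mathbf y/w_1$ lies within distance $O(1)$ of a line in $\mathbb R^t$ determined by $i_1,i_2$.

Condition on the coordinate in which this line's direction is largest. Each of the other $t-1$ coordinates must then lie in an interval of length $O(1)$. Under a $(2N/Z)$-spread law this has probability $O((N/Z)^{t-1})$. Summing over $i_1,i_2$ and adding $O(Z^{-t})$ proves the claim.

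*The final instance.* Sample polynomially many bags. By Lemma 2.2, with probability $0.99$ the NO-case bounds hold for all LTFs simultaneously, up to an additive $Z^{-t}$. Since $K\varepsilon\ge4\alpha+1$, every LTF then satisfies at most an
$$O(N^{-(K-1)\alpha})\le\gamma^{\alpha-\varepsilon}$$
fraction of the bags.

Now run this construction with $\varepsilon/2$ in place of $\varepsilon$. On YES instances, an algorithm of the kind excluded by the theorem would exceed the NO-case bound with inverse-polynomial probability. Repeating it would decide 3SAT in BPP.

For the last assertion of the theorem, use Template I with $t=2$ for every $q\ge4$. If a function of several LTFs satisfies a bag, then one of those LTFs separates one of its two pairs. The argument above bounds the fraction of bags on which any single LTF does so. A union bound finishes the proof. $\square$

## 5 Conclusions

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best polynomial-time guarantee for LLP-LTF$[q]$ with margin $\gamma$ has exponent 1 for $q=4,5$, and exponent $q/2-O(1)$ in general. The exact exponent for $q\ge6$ remains open. We also do not know whether the logarithm in Theorem 1.1 can be removed for all $q$, or whether Theorem 1.2 holds under deterministic reductions.

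## A Proof of Theorem 4.1

A Label Cover instance is a bipartite graph with an alphabet $\Sigma$ and a partial map $\pi:\Sigma\to\Sigma$ on each edge $(v,v')$. A labeling $\lambda$ satisfies the edge if $\pi(\lambda_v)=\lambda_{v'}$. The *value* is the largest probability with which a labeling satisfies a random edge.

**Theorem A.1** ([7, Corollary 1.4]). *For every constant $c>0$, given a Label Cover instance of size $n$ with $|\Sigma|\le n$, it is NP-hard to distinguish value 1 from value at most $(\log n)^{-c}$.*

Take $c=5$ and assume that $n$ is sufficiently large. Put $k=\lceil\log^2n\rceil$ and $\tau=n^{-10}$.

### A.1 Blocks and checks

We work with a set of *blocks*, each with its own alphabet, and with real functions of a labeling $\lambda$ of all the blocks. An *atom* is an indicator $\mathbb 1[\lambda_v=a]$. Let $\mathcal C_j$ be the set of products of at most $j$ atoms, including the constant 1. Let $\mathcal P_j$ be the span of $\mathcal C_j$.

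The next lemma starts from the linear encoding of Label Cover in [3] and amplifies it by hashing.

**Lemma A.2.** *In randomized polynomial time one can construct blocks with fewer than $n^{10}$ atoms in total, a subset $U$ of blocks sharing an alphabet $\Gamma$ with $|\Gamma|\le n^4$, and at most $n^{10}$ functions $\chi\in\mathcal P_1$ with values in $\{-1,0,1\}$, called checks, such that the following hold.*

YES Case. *All checks vanish at some labeling.*

NO Case. *With probability $0.99$, the following holds for every linear functional $\Lambda$ on $\mathcal P_1$ with $\Lambda(1)=1$ and $|\Lambda(\chi)|\le\tau$ for all checks. All but a $2n^{-1/2}$-fraction of the blocks $u\in U$ have at least $k$ labels $a$ with $|\Lambda(\mathbb 1[\lambda_u=a])|\ge\tau$.*

*Proof.* Each Label Cover vertex is a block. For each edge and each $a'\in\Sigma$, include the check $\mathbb 1[\lambda_{v'}=a']-\mathbb 1[\pi(\lambda_v)=a']$.

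Let $b=\lceil\log n/\log k\rceil$ and $\Gamma=[k^3]^b$, so that $|\Gamma|\le(nk)^3\le n^4$. The set $U$ consists of $n^4$ independently generated blocks. To generate $u$, choose the first endpoints $v_1,\dots,v_b$ of independent random edges, and independent uniform maps $H_i:\Sigma\to[k^3]$. Include the checks
$$\mathbb 1[(\lambda_u)_i=y]-\mathbb 1[H_i(\lambda_{v_i})=y]\qquad(i\in[b],\ y\in[k^3]).$$
The size bounds and the YES case are immediate.

In the NO case put $\mu_v(a)=\Lambda(\mathbb 1[\lambda_v=a])$. Call $a$ *heavy* at $v$ if $|\mu_v(a)|\ge1/(2n^2)$. Each $\mu_{v'}$ sums to 1, so we can give every second endpoint $v'$ a label $a'$ with $|\mu_{v'}(a')|\ge1/n$. On each edge $(v,v')$, the check for $a'$ shows that $\pi^{-1}(a')$ contains a heavy label of $v$.

Give each first endpoint a random heavy label. This satisfies an edge with probability at least $1/k$ whenever $v$ has fewer than $k$ heavy labels. The value is at most $1/k^2$, so a random $v$ has fewer than $k$ heavy labels with probability at most $1/k$.

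Call a bucket $y$ *large* for $(v,H)$ if $|\sum_{a\in H^{-1}(y)}\mu_v(a)|\ge1/(4n^2)$. Suppose that $v$ has at least $k$ heavy labels. Set $k$ of them aside and reveal $H$ on all other labels.

- If at least $2k$ buckets are large so far, at least $k$ of them remain untouched by the reserved labels.
- Otherwise, with probability at least $1-3/k$, the reserved labels land in distinct buckets that are not yet large. Each of these buckets then becomes large.

So a random pair $(v,H)$ has at least $k$ large buckets with probability at least $1-4/k$. Call $u$ *bad* if none of its $b$ pairs does. This has probability at most $(4/k)^b\le n^{-1/2}$.

Badness depends on the signs of at most $n$ affine functions of $\mu$, which has $O(n^2)$ coordinates. By Lemma 2.2, with probability $0.99$, the bad fraction of $U$ is at most $2n^{-1/2}$ for all admissible $\Lambda$ simultaneously.

If $u$ is not bad, its checks give an index $i$ and $k$ values $y$ with $|\Lambda(\mathbb 1[(\lambda_u)_i=y])|\ge1/(8n^2)$. Each such $y$ extends to a label $a\in\Gamma$ with $|\Lambda(\mathbb 1[\lambda_u=a])|\ge1/(8n^6)\ge\tau$. $\square$

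### A.2 Low-degree selectors

Define $G_h:\{\pm1\}^{4^h}\to\{\pm1\}$ by $G_0(x)=x$ and
$$G_h=\tfrac12(A_0B_0+A_0B_1+A_1B_0-A_1B_1).$$
Here $A_0,A_1,B_0,B_1$ are copies of $G_{h-1}$ on the four quarters of the variables. Up to relabeling, this is the function of [2]. Its degree is at most $2^h$.

We need an algebraic form of the fact that fixing fewer than $3^h$ variables cannot make $G_h$ constant. For a set $S$ of variables, an *$S$-operator of degree $\Delta$* is a map
$$(\partial P)(x)=\sum_{\xi\in\{\pm1\}^S}c_\xi(x)\,P(\xi,x).$$
Here $x$ denotes the $\pm1$ variables outside $S$, and each $c_\xi$ is a polynomial of degree at most $\Delta$.

**Lemma A.3.** *For every set $T$ of fewer than $3^h$ variables, there are a set $S$ of $2^h$ variables disjoint from $T$ and an $S$-operator $\partial$ of degree $2^h-1$ with $\partial1=0$ and $\partial G_h=1$.*

*Proof.* For $h=0$, take $\partial P=(P(1)-P(-1))/2$.

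For $h>0$, at least two quarters contain fewer than $3^{h-1}$ elements of $T$ each. Induction gives $(S',\partial')$ and $(S'',\partial'')$ in two such quarters. Each operator treats the variables of the other quarters as constants. Let $S=S'\cup S''$.

If the quarters are those of some $A_i$ and some $B_j$, take $\partial=\pm2\partial'\partial''$, with the sign of $A_iB_j$ in $G_h$. This operator annihilates the other three terms.

If the quarters are those of $B_0$ and $B_1$, then $\partial'G_h=(A_0+A_1)/2$ and $\partial''G_h=(A_0-A_1)/2$. Take
$$\partial P=A_0\cdot\big((\partial'P)|_{x_{S''}=1}+(\partial''P)|_{x_{S'}=1}\big).$$
Then $\partial G_h=A_0^2=1$. The case of $A_0$ and $A_1$ is symmetric.

In every case $\partial1=0$ and the degree is at most $2^h-1$. $\square$

Put $D=t2^h$ and $L=(t-1)4^h$. Choose the constant $h$ so large that
$$3^{h-1}\ge30DKt+1.\tag{6}$$
Set $N=n^{30D}$ and $Z=N^K$.

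Take copies $G^{(1)},\dots,G^{(t-1)}$ of $G_h$ on disjoint variables. For $r<t$, let $F_r$ indicate that $G^{(r)}$ is the first copy equal to 1. Let $F_t$ indicate that no copy equals 1. These functions on $\{\pm1\}^L$ are $\{0,1\}$-valued, have degree at most $D$, and sum to 1.

Each $F_r$ is a product of factors $(1\pm G^{(i)})/2$. Apply $\pm2\partial$ from Lemma A.3 to each factor. For every $r$ and every $T$ with $|T|<3^h$, this gives a non-empty set $S\subseteq[L]\setminus T$ with $|S|\le D$, and polynomials $c_\xi$ of degree at most $D$, such that
$$\sum_{\xi\in\{\pm1\}^S}c_\xi(x)F_r(\xi,x)=1.\tag{7}$$
The coefficients of these polynomials do not depend on $n$.

### A.3 The sampler

> 1. For each $i\in[L]$, independently choose a uniform block $u_i\in U$ and a uniform map $\varphi_i:\Gamma\to\{\pm1\}$.
> 2. Put $X_i(\lambda)=\varphi_i(\lambda_{u_i})$ and $f_r=F_r(X_1,\dots,X_L)\in\mathcal P_D$.
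> 3. With all coefficients $z$ independent and uniform in $\{Z+1,\dots,2Z\}$, output
> $$p_r=\sum_{g\in\mathcal C_{2D}}z_{r,g}\,f_rg+\sum_{\chi}\sum_{g\in\mathcal C_D}z_{r,\chi,g}\,\chi g\qquad(r\in[t]).$$

Merging many equations into one by a generic linear combination is a standard device; see [1, 8].

To write $p_r\in\mathcal P_{3D}$ as a vector $\mathbf p_r$, fix a default label in each block. The products of at most $3D$ atoms on distinct blocks, using only non-default labels, form a basis of $\mathcal P_{3D}$. This basis has at most $N$ elements. List the constant function first, and pad to dimension $N$.

By inclusion–exclusion, each coordinate of a function is a signed sum of at most $2^{3D}$ of its values. Each $p_r$ is integer-valued and has at most $N$ summands, so $|p_r|\le2NZ$. Thus $\mathbf p_r$ is an integer vector of norm $O(N^{3/2}Z)$.

### A.4 Proof of YES Case

Let $\lambda$ be a labeling at which all checks vanish. Evaluation at $\lambda$ is the inner product with a vector $\mathbf w\in\{0,1\}^N$ having $w_1=1$. Exactly one $f_r(\lambda)$ equals 1. For that $r$, all summands are non-negative and the term $g=1$ gives $p_r(\lambda)\ge Z$. For every other $r$, we have $p_r(\lambda)=0$.

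### A.5 Proof of NO Case

Assume that the conclusion of Lemma A.2 holds. A vector $\mathbf w$ with $w_1=1$ defines a linear functional $\Lambda$ on $\mathcal P_{3D}$ with $\Lambda(1)=1$.

**Lemma A.4.** *Suppose that $|\Lambda(\chi g)|\le1/N$ for all checks $\chi$ and all $g\in\mathcal C_D$. Then, with probability at least $1-Z^{-t}$ over Step 1, every $r\in[t]$ has some $g\in\mathcal C_{2D}$ with $|\Lambda(f_rg)|>1/N$.*

*Proof.* For $S\subseteq[L]$ with $|S|\le D$ and $a\in\Gamma^S$, write $I_a=\prod_{i\in S}\mathbb 1[\lambda_{u_i}=a_i]$. Call $S$ *rich* if there are $a^1,\dots,a^k\in\Gamma^S$, any two of which differ in every coordinate, with $|\Lambda(I_{a^j})|\ge\tau^{|S|}$ for all $j$. The empty set is rich.

Call an index $i$ *faulty* if there is a rich set $S\subseteq[i-1]$ with $|S|<D$ such that $S\cup\{i\}$ is not rich. This depends only on $u_1,\dots,u_i$. By induction, every set of at most $D$ non-faulty indices is rich.

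*Few indices are faulty.* Fix $u_1,\dots,u_{i-1}$ and a rich set $S\subseteq[i-1]$ with $|S|<D$. For each witness $a^j$, define a functional on $\mathcal P_1$ by
$$\Lambda_j(p)=\Lambda(I_{a^j}p)/\Lambda(I_{a^j}).$$
Then $\Lambda_j(1)=1$ and $|\Lambda_j(\chi)|\le N^{-1}\tau^{-(D-1)}\le\tau$.

By Lemma A.2, except with probability $2kn^{-1/2}$ over $u_i$, every $\Lambda_j$ gives magnitude at least $\tau$ to $k$ labels of $u_i$. We can then greedily extend $a^1,\dots,a^k$ by distinct labels, so $S\cup\{i\}$ is rich.

A union bound over $S$ shows that, conditioned on the earlier blocks, $i$ is faulty with probability at most $2^{L+1}kn^{-1/2}\le n^{-1/3}$. Hence the probability that at least $3^h$ indices are faulty is at most $2^Ln^{-3^{h-1}}$.

*Each selector has a large term.* Fix $u_1,\dots,u_L$ so that the set $T$ of faulty indices has $|T|<3^h$. Fix $r$, and take $S$ as in (7). This set is rich; let $a^1,\dots,a^k$ be its witnesses. Also fix $\varphi_i$ for all $i\notin S$, and write $X=(X_i)_{i\notin S}$.

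Substitute $X$ into (7), multiply by $I_{a^j}$, and apply $\Lambda$:
$$\sum_\xi\Lambda\big(c_\xi(X)\,F_r(\xi,X)\,I_{a^j}\big)=\Lambda(I_{a^j}).$$
All functions here lie in $\mathcal P_{3D}$. Each $c_\xi(X)$ is a combination of elements of $\mathcal C_D$ whose coefficients have total magnitude $O(n^{4D})$. Therefore there are $\xi^j\in\{\pm1\}^S$ and $g^j\in\mathcal C_D$ with
$$\big|\Lambda\big(F_r(\xi^j,X)\,g^jI_{a^j}\big)\big|=\Omega(\tau^Dn^{-4D})>1/N.$$
These choices do not depend on $(\varphi_i)_{i\in S}$.

Suppose that $\varphi_i(a^j_i)=\xi^j_i$ for all $i\in S$. Then $f_rI_{a^j}=F_r(\xi^j,X)I_{a^j}$, so $g=g^jI_{a^j}$ has the required property. The witnesses differ in every coordinate, so these $k$ events are independent. Each has probability at least $2^{-D}$.

The total failure probability is thus at most
$$2^Ln^{-3^{h-1}}+t(1-2^{-D})^k\le Z^{-t},$$
by (6) and $k\ge\log^2n$. $\square$

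Either some $|\Lambda(\chi g)|$ exceeds $1/N$, or Lemma A.4 applies. In both cases, except with probability $Z^{-t}$ over Step 1, each $\Lambda(p_r)$ has a summand $cz$ with $|c|>1/N$ and $z$ uniform on $Z$ consecutive integers.

Condition on such an outcome of Step 1. The values $\Lambda(p_1),\dots,\Lambda(p_t)$ are then independent. Once the other coefficients are fixed, at most $N+1\le2N$ values of $z$ place $\Lambda(p_r)$ in a given unit interval. The conditional law is therefore $(2N/Z)$-spread, which proves Theorem 4.1. $\square$

## B Proof of Theorem 1.3: Weakly Satisfying LLP-LTF$[q]$

If at least half of the bags are monochromatic, satisfy those by linear programming. Otherwise solve the following SDP. Its main variable is a psd matrix $\mathbf R=\mathbf L^{\mathsf T}\mathbf L$ with $\tilde{\mathbf x}^{\mathsf T}\mathbf R\tilde{\mathbf x}\ge1$ for all $\mathbf x\in\mathcal X$. For each non-monochromatic bag $B=\{\mathbf x_1,\dots,\mathbf x_k\}$, require
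$$\mathbf R=\sum_{j=2}^k\mathbf R^{B,j},\qquad\mathbf R^{B,j}\succeq\mathbf 0,\qquad\tilde{\mathbf x}_1^{\mathsf T}\mathbf R^{B,j}\tilde{\mathbf x}_j\le0.$$
This strengthens the relaxation of [17], where the sum is only required to dominate $\mathbf R$.

For feasibility, shift and scale the target $\langle\mathbf r,\tilde{\mathbf x}\rangle$ so that it has magnitude at least 1 on $\mathcal X$. In each bag, assign all of $\mathbf r\mathbf r^{\mathsf T}$ to one index $j$ whose label differs from that of $\mathbf x_1$.

The algorithm outputs $\mathsf{pos}(\langle\mathbf g,\mathbf L\tilde{\mathbf x}\rangle)$ for a standard Gaussian $\mathbf g$.

Fix a non-monochromatic bag, and rescale the $\tilde{\mathbf x}_j$ so that the $\mathbf v_j=\mathbf L\tilde{\mathbf x}_j$ are unit vectors. Put
$$\|\mathbf z\|_j^2=\mathbf z^{\mathsf T}\mathbf R^{B,j}\mathbf z,\qquad\mathbf d_j=\tilde{\mathbf x}_1-\tilde{\mathbf x}_j,\qquad\Delta=\max_j\|\mathbf v_1-\mathbf v_j\|.$$
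The constraints give
$$\sum_j\|\mathbf d_j\|_j^2\ge\sum_j\|\tilde{\mathbf x}_1\|_j^2=1.\tag{8}$$
In particular, $\Delta\ge q^{-1/2}$. The bag is split with probability at least $\Delta/\pi$. So we may assume that $q$ is large and $\Delta\le q^{-1/4}$.

Let $\rho=1/(2\sqrt q)$, and let $J$ index a maximal $\rho$-separated subset of $\{\mathbf v_2,\dots,\mathbf v_k\}$. In (8), compare each $\mathbf d_j$ with $\mathbf d_i$ for an $i\in J$ satisfying $\|\mathbf v_i-\mathbf v_j\|\le\rho$. This gives
$$1\le2\sum_{i\in J}\sum_j\|\mathbf d_i\|_j^2+2q\rho^2\le2|J|\Delta^2+\tfrac12.$$
Hence $|J|\ge\sqrt q/4$.

Write $\mathbf v_j=\sqrt{1-\|\mathbf w_j\|^2}\,\mathbf v_1+\mathbf w_j$, where $\mathbf w_j\perp\mathbf v_1$ and $\|\mathbf w_j\|\le q^{-1/4}$. The vectors $(\mathbf w_j)_{j\in J}$ are $(\rho/2)$-separated. Let $Y=\max_{j\in[k]}\langle\mathbf g,\mathbf w_j\rangle$, which is non-negative because $\mathbf w_1=\mathbf 0$.

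Sudakov's inequality [18, Sec. 7.4] says that $m$ vectors at pairwise distance at least $\delta$ have expected maximal Gaussian projection $\Omega(\delta\sqrt{\log m})$. So $\mathsf E[Y]=\Omega(\sqrt{(\log q)/q})$. Gaussian tail bounds give $\mathsf E[(Y-1)_+]\le qe^{-\sqrt q/2}$.

The bag is split whenever $-Y<\langle\mathbf g,\mathbf v_1\rangle<0$. Since $\langle\mathbf g,\mathbf v_1\rangle$ is independent of $Y$, this has probability
$$\Omega\big(\mathsf E[\min(Y,1)]\big)=\Omega\big(\sqrt{(\log q)/q}\big).\qquad\square$$
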